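# Singular ridge regression with arbitrary residuals: the distribution of the estimator in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grigoryeva and Ortega found the law of the singular ridge estimator conditional on the covariates, for normal and homoscedastic residuals. This paper determines the unconditional law without either hypothesis. We prove a Berry–Esseen bound of order $N^{-1/2}$ for nondegenerate linear functionals of the estimator, with explicit deterministic mean and variance and with a constant that does not depend on the number of covariates. The only assumption on the data is a bound on the sixth moments of their one-dimensional projections. The mean contains a skewness term that can be as large in order as the standard deviation. Formulas for the training and generalization errors follow.

## 1 Introduction

Ridge regression [HK] is often used when the covariance matrix of the covariates is singular and no linear model links them to the response. Grigoryeva and Ortega [GO, Theorem 2.3] showed that in this situation the ridge estimator $\widehat B_\lambda$ is matrix normal given the design $X$, provided that the residuals are conditionally normal and homoscedastic. These hypotheses exclude multiplicative noise and discrete responses. Moreover, the conditional mean in their theorem is a function of $X$ whose fluctuations are in general as large as those caused by the noise. The sampling distribution of $\widehat B_\lambda$ is therefore left undetermined.

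Other results on this distribution restrict either the dimension or the model. Knight and Fu [KF] and Montiel Olea et al. [MO] keep the number $p$ of covariates fixed; the latter allow heteroscedasticity. For $p$ proportional to the sample size $N$, Bellec and Zhang [BZ] treat linear models with Gaussian covariates, and Han and Xu [HX] treat linear images of independent sub-Gaussian coordinates. The closest work is that of Lam, Dörnemann, and Dette [LDD]. They prove central limit theorems for contrasts in a linear model with independent noise, for linear images of independent coordinates with eight moments. Their centering contains the random resolvent unless the design is isotropic and the signal tends to zero. For general concentrated designs, normality of the estimator is taken as an assumption in [YLTL].

In random matrix theory, central limit theorems for bilinear forms of the resolvent are known for independent coordinates [BMP] and for elliptical data [YZ]. For dependent coordinates with concentrated quadratic forms, the local laws of [FMPW, MM] bound the size of the fluctuations but do not give their distribution.

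Our main result, Theorem 2.2, gives the distribution with error $O(N^{-1/2})$, uniformly in $p$. It requires no model for the response, no independence between coordinates, and no concentration of norms or quadratic forms. Its rate and its six moments are those of the classical Berry–Esseen theorem for a single product of a covariate and a response. The theorem also shows that the usual deterministic equivalent is not in general the right center. In Example C it is off by $0.27$ standard deviations in the limit.

Several ingredients come from earlier work. Fixed point equations with observation-dependent weights appear in [Ma, EK, LC]. The concentration estimates of Lemma 4.1 follow the approach of [EK], and the monotonicity argument in Lemma 2.1 is of the kind used in [LC]. The normal approximation combines a martingale version of Chatterjee's method [Ch] with a smoothing recursion in the manner of Bolthausen [Bo]. A third-moment shift analogous to ours is known for Wigner matrices [KY].

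Section 2 describes the setup, states the main theorem, and works out examples. Section 3 evaluates the training and generalization errors. The proofs are in the appendices, in Section 4.

**Notation and conventions.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Symmetric matrices are ordered as quadratic forms. The vectors $z,z'$ are independent copies of one observation, independent of the sample. For functions of $z$, the symbols $\mathrm E_z$, $\mathrm{Var}_z$, $\mathrm{Cov}_z$, $\langle f,g\rangle=\mathrm E_z[fg]$, and $\|f\|_r$ refer to the law of $z$. The standard normal distribution function is $\Phi$. Constants $C,c>0$ may change from line to line and never depend on $p$ or $N$.

**Glossary of symbols.**

- $p,q,N,\lambda$: the numbers of covariates and responses, the sample size, and the regularization strength.
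- $Q,w$: the deterministic resolvent and the weight function, see (2.2).
- $k,T,L,\ell$: the kernels and operators defined in (2.3) and after Lemma 2.1.
- $B_*,\beta_*,\varepsilon_*$: the weighted ridge matrix, intercept, and residual, see (2.4).
- $\mu(U),\sigma^2(U)$: the mean and variance in the direction $U$, see (2.5) and (2.6).

## 2 Multivariate ridge regressions and the law of the ridge estimator

### 2.1 The setup

Let $(x,y)$ be a random vector in $\mathbb R^p\times\mathbb R^q$, whose law may depend on $N$. Our standing hypothesis is the following.

**(A1)** *There is $K$ such that $\|u^\top x\|_6\le K|u|$ and $\|v^\top y\|_6\le K|v|$ for all $u\in\mathbb R^p$ and $v\in\mathbb R^q$.*

The covariance matrix $\Sigma_x$ of $x$ may be singular. Let $(x_i,y_i)_{i\le N}$ be independent copies of $(x,y)$, arranged as the columns of $X$ and $Y$. For $\lambda>0$ and $A_N=I_N-N^{-1}\mathbf 1\mathbf 1^\top$, the estimator of [GO] is

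$$\widehat B_\lambda=(XA_NX^\top+\lambda NI_p)^{-1}XA_NY^\top. \tag{2.1}$$

Together with an intercept $\widehat\beta$, it minimizes $N^{-1}\sum_i|y_i-\beta-B^\top x_i|^2+\lambda\|B\|_F^2$. Since $\widehat B_\lambda$ is translation invariant, one may center $x$ and $y$ before applying Theorem 2.2.

### 2.2 The weighted regression and its residuals

Put $z=(x/\sqrt\lambda,\,1,\,y)\in\mathbb R^d$, where $d=p+q+1$. Then $\|u^\top z\|_6\le K_0|u|$ with $K_0=K/\sqrt\lambda+1+K$. Set $\nu=1+K_0^2$. For a matrix $H\ge0$ define

$$w_H(z)=\frac1{1+z^\top Hz/N},\qquad S(H)=\mathrm E_z[w_H(z)\,zz^\top].$$

Let $Q$ solve the equation

$$Q^{-1}=I+S(Q),\qquad\text{and write}\quad w=w_Q,\quad \zeta=\sqrt{w(z)}\,z. \tag{2.2}$$

With $\zeta'=\sqrt{w(z')}\,z'$, define

$$k(z,z')=\frac{\zeta^\top Q\zeta'}{\sqrt N},\qquad Tf(z)=\mathrm E_{z'}\big[k(z,z')^2f(z')\big]. \tag{2.3}$$

**Lemma 2.1.** *Assume (A1).*

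**(i)** *Equation (2.2) has a unique positive definite solution, and $\nu^{-1}I\le Q\le I$.*

**(ii)** *The operator $T$ has norm at most $1-1/\nu$ on every $L^r$, $1\le r\le\infty$.*

Thus $L=(1-T)^{-1}$ has norm at most $\nu$. The operator $L-1=\sum_{j\ge1}T^j$ has a symmetric nonnegative kernel, which we call $\ell(z,z')$.

The estimator fluctuates near the solution of a weighted population problem:

$$(B_*,\beta_*)=\operatorname*{arg\,min}_{B,\beta}\ \mathrm E_z\big[w\,|y-\beta-B^\top x|^2\big]+\lambda\|B\|_F^2. \tag{2.4}$$

Let

$$m=\frac{\mathrm E_z[wx]}{\mathrm E_z[w]},\qquad \Sigma_*=\mathrm E_z[w(x-m)(x-m)^\top],\qquad R_*=(\Sigma_*+\lambda I)^{-1}.$$

Then $B_*=R_*\mathrm E_z[w(x-m)y^\top]$. The residual is $\varepsilon_*=y-\beta_*-B_*^\top x$.

### 2.3 The distribution of the ridge regression estimator

Given a $p\times q$ matrix $U$, define the $\mathbb R^q$-valued functions

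$$a(z)=\sqrt w\;U^\top R_*(x-m),\qquad b(z)=\sqrt w\;\varepsilon_*,$$

and the numbers

$$\mu(U)=-\mathrm E_{z,z'}\big[k(z,z')^3\,a(z)^\top b(z')\big], \tag{2.5}$$

$$\sigma^2(U)=\mathrm{Var}_z\big(L(a^\top b)\big)+\frac12\,\mathrm E_{z,z'}\Big[\ell(z,z')\big(a(z)^\top b(z')+a(z')^\top b(z)\big)^2\Big]. \tag{2.6}$$

**Theorem 2.2.** *Assume (A1) and let $\sigma_0>0$. There is a constant $C=C(K,\lambda,q,\sigma_0)$ such that, for all $p$ and $N$ and every $U$ with $\|U\|_F\le1$ and $\sigma(U)\ge\sigma_0$,*

$$\sup_{t\in\mathbb R}\left|\mathbb P\Big(\sqrt N\,\mathrm{tr}\big(U^\top(\widehat B_\lambda-B_*)\big)\le t\Big)-\Phi\Big(\frac{t-\mu(U)}{\sigma(U)}\Big)\right|\le\frac C{\sqrt N}.$$

Since $\mu$ is linear and $\sigma^2$ is quadratic in $U$, the Cramér–Wold device gives joint asymptotic normality of finitely many functionals whose limiting covariance is nonsingular.

A lower bound on the variance is needed already for sums of independent variables. The next result shows that it holds whenever the response is noisy and the covariates vary in the direction $U$, provided their total second moment is $O(N)$.

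**Proposition 2.3.** *Assume (A1) and $\mathrm E|x|^2\le KN$. Suppose that $\mathrm{Cov}(y\mid x)\ge c_0I$ almost surely, $\|U\|_F\le1$, and $\mathrm{tr}(U^\top\Sigma_xU)\ge c_0>0$. Then $\sigma(U)\ge\sigma_0$ for all $N\ge N_0$, where $\sigma_0>0$ and $N_0$ depend only on $K,\lambda,q,c_0$.*

**Remark 2.4.** The conditional law in [GO] is exact under its hypotheses and uses only two moments of $x$, whereas Theorem 2.2 is an approximation. Our constants depend on $\lambda$, so the ridgeless limit is not covered. The quantities $B_*,\mu,\sigma$ are population quantities, and we do not discuss their estimation.

### 2.4 Examples

▶ **Example A. Few covariates.** Let $p\le N$. Then $\|1-w\|_3\le Cp/N$, and $k$ has $L^6$ norm at most $C\sqrt{p/N}$. Hence $T$ has norm at most $Cp/N$ on $L^2$. Let $B_\lambda=(\Sigma_x+\lambda I)^{-1}\mathrm{Cov}(x,y)$ be the ridge matrix of [GO], and let $x_c,y_c$ be the centered variables. Hölder's inequality gives $B_*=B_\lambda+O(p/N)$, $\mu(U)=O(p/N)$, and

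$$\sigma^2(U)=\mathrm{Var}\big(x_c^\top(\Sigma_x+\lambda I)^{-1}U(y_c-B_\lambda^\top x_c)\big)+O(p/N).$$

For $p=o(\sqrt N)$ we recover the classical sandwich approximation centered at $B_\lambda$. ◀

▶ **Example B. Nonlinear models with additive or multiplicative noise.** Let $y=f(x)+g(x)\varepsilon$, where $\varepsilon$ is independent of $x$ and $f(x),g(x),\varepsilon$ have bounded sixth moments. This includes multiplicative disturbances, which [GO, Example C] shows to be outside the scope of that paper.

The condition on $x$ holds, for instance, for log-concave vectors and for polynomial features of bounded degree in Gaussian or Rademacher variables, as long as $\|\mathrm E[xx^\top]\|$ is bounded. It is preserved under mixtures and under multiplication by an independent scalar in $L^6$. In particular $|x|^2/N$ need not concentrate. ◀

▶ **Example C. The shift $\mu$ cannot be omitted.** Let $s,\xi_1,\dots,\xi_n$ be independent Rademacher variables and let $\mathbf f=(\xi_i\xi_j)_{i<j}$. Take

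$$x=(s,\,s\mathbf f),\qquad y=s,\qquad\lambda=1,\qquad N=\binom n2,$$

and let $U$ be the first coordinate vector. Then $\Sigma_x=I$. Hypothesis (A1) holds by Bonami's inequality $\|g\|_6\le5^{3/2}\|g\|_2$ for Rademacher polynomials of degree at most three.

Equation (2.2) is solved by the constant weight that satisfies

$$\frac1w=1+\frac{N+1}{N(1+w)}+\frac2{N(1+2w)}.$$

So $w=\phi+O(1/N)$, where $\phi=(\sqrt5-1)/2$ and $1+\phi=1/\phi$. One finds

$$U^\top B_*=\frac w{1+w},\qquad a=b=\frac{\sqrt w\,s}{1+w},\qquad k(z,z')=\frac w{1+w}\,\frac{ss'\,\mathbf f^\top\mathbf f'}{\sqrt N}+O(N^{-1/2}).$$

Counting edges and triangles in the complete graph gives $\mathrm E(\mathbf f^\top\mathbf f')^2=N$ and $\mathrm E(\mathbf f^\top\mathbf f')^3=n(n-1)(n-2)$. The functions $ab$ and $T1$ are constant, with limits $\phi^3$ and $\phi^4$. Theorem 2.2 therefore yields

$$\sqrt N\,\big(U^\top\widehat B_\lambda-\phi^2\big)\ \Longrightarrow\ \mathrm N\Big(-2\sqrt2\,\phi^9,\ \frac{2\phi^{10}}{1-\phi^4}\Big).$$

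The value $\phi^2$ is the usual Marchenko–Pastur prediction. The limiting mean equals $-2\phi^4\sqrt{1-\phi^4}\approx-0.27$ standard deviations. The sandwich variance of Example A is zero here, and all of the variance comes from the second term of (2.6). ◀

## 3 Evaluation of the training and generalization errors

As in [GO], the moments of the estimator lead to formulas for the errors. Let $(x^{(2)},y^{(2)})$ be a testing pair, independent of the sample and possibly with a different law. Define

$$\mathcal E_{\rm train}=\frac1N\|Y-\widehat B_\lambda^\top X\|_F^2,\qquad \mathcal E_{\rm test}=\mathrm E\big[\,|y^{(2)}-\widehat B_\lambda^\top x^{(2)}|^2\ \big|\ X,Y\big].$$

Let $M_2$ be the second moment matrix of $(x^{(2)}/\sqrt\lambda,\,0,\,y^{(2)})$.

**Theorem 3.1.** *Assume (A1), $p\le KN$, and $\|M_2\|\le K$. Then*

$$\mathcal E_{\rm train}=|\beta_*|^2+\mathrm E_z\big[w\,L(|b|^2)\big]+r_1,$$

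$$\mathcal E_{\rm test}=\mathrm E|y^{(2)}-B_*^\top x^{(2)}|^2+\frac1N\,\mathrm E_z\big[\zeta^\top QM_2Q\zeta\;L(|b|^2)\big]+r_2,$$

*where $\mathrm E|r_1|+\mathrm E|r_2|\le C(K,\lambda,q)/\sqrt N$.*

The errors in [GO, Theorems 3.1 and 3.3] are the conditional expectations of $\mathcal E_{\rm train}$ and $\mathcal E_{\rm test}$ given $X$. By Jensen's inequality they satisfy the same formulas. The risk approximations of [CM, MS] also cover small $\lambda$, but they rely on concentration of quadratic forms.

## 4 Appendices

Constants may depend on $K,\lambda,q$ and, where they occur, on $\sigma_0$ and $c_0$. We may assume that $N$ exceeds any such constant. The symbol $O_r(\eta)$ denotes a function of the sample whose $L^r$ norm is at most $C\eta$.

### 4.1 Proof of Lemma 2.1

**Part (i).** The map $H\mapsto(I+S(H))^{-1}$ is continuous and increasing, with values between $\nu^{-1}I$ and $I$. Its iterates starting from $I$ decrease to a solution $Q$. Uniqueness is the case $\eta=0$ of the following stability property, valid for $H>0$ and $0\le\eta<1$:

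$$\|H^{-1}-I-S(H)\|\le\eta\quad\Longrightarrow\quad(1-\eta)H\le Q\le(1+\eta)H. \tag{4.1}$$

To prove it, let $t$ be minimal with $H\le tQ$. If $t>1$, then $w_H\ge w/t$, so

$$H^{-1}\ge(1-\eta)I+S(Q)/t=Q^{-1}/t+(1-\eta-1/t)I.$$

Minimality forces $1-\eta\le1/t$. Likewise, let $t$ be minimal with $Q\le tH$. If $t>1$, then

$$Q^{-1}\ge I+S(H)/t\ge H^{-1}/t+\big(1-(1+\eta)/t\big)I,$$

and hence $t\le1+\eta$.

**Part (ii).** Since $\mathrm E_z[\zeta\zeta^\top]=Q^{-1}-I$ and $\zeta^\top Q\zeta/N=1-w$, we have

$$T1=\frac{\zeta^\top(Q-Q^2)\zeta}N=1-w-\frac{|Q\zeta|^2}N\le1-\frac1\nu. \tag{4.2}$$

The kernel $k^2$ is symmetric and nonnegative, so Schur's test gives the claim. ∎

We use the following notation from now on:

$$e=\zeta/\sqrt N,\qquad e'=\zeta'/\sqrt N,\qquad\hat u(z)=u^\top Q\zeta\quad(u\in\mathbb R^d).$$

Then $|e|^2\le\nu$ and $\|\hat u\|_6\le C|u|$. The function $\hat u$ for $u=e'$ is $k(z',\cdot)$, so $\|k(z',\cdot)\|_6\le C$ for every $z'$. Finally,

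$$w-w_H=w_H\;e^\top(H-Q)e. \tag{4.3}$$

### 4.2 Leave-one-out estimates

Let $G=(I+N^{-1}\sum_iz_iz_i^\top)^{-1}$ and $\Delta=G-Q$. Let $G_i$ be defined like $G$, with the $i$-th summand removed. Write $\mathrm E_i$ for integration over $z_i$ alone. The Sherman–Morrison formula gives

$$G_i-G=\frac{w_{G_i}(z_i)}N\,G_iz_iz_i^\top G_i,\qquad I=G+\frac1N\sum_iw_{G_i}(z_i)\,z_iz_i^\top G_i. \tag{4.4}$$

Since $0\le G_i-G\le I$, we have $|(G_i-G)v|^2\le v^\top(G_i-G)v$. Hence, for unit vectors $u,v$ that do not depend on $z_i$,

$$|u^\top(G_i-G)v|\le1,\qquad\mathrm E_i|u^\top(G_i-G)v|^3+\mathrm E_i|(G_i-G)v|^6\le CN^{-3}. \tag{4.5}$$

Let $G_i'$ be obtained from $G_i$ by replacing $z_{i+1},\dots,z_N$ with independent copies, and let $\mathrm E'$ integrate over these copies. Throughout, $P$ is a deterministic $d\times n$ matrix with orthonormal columns and $n\le C$.

**Lemma 4.1.**

**(i)** *For deterministic unit vectors $u,v$, both $u^\top\Delta v$ and $u^\top(G_i-Q)v$ are $O_4(N^{-1/2})$. In particular $\|\mathrm E\Delta\|\le CN^{-1/2}$.*

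**(ii)** *Let $\Psi$ be a function of two $d\times n$ matrices of operator norm at most one. Suppose that, in Frobenius norm, its gradient is bounded by $C$ and is $C$-Lipschitz. Then $\mathrm{Var}\,\Psi(G_iP,G_i'P)\le C/N$. The same holds for a function of $GP$.*

*Proof.* (i) We use Burkholder's inequality [Bu] for martingale differences:

$$\mathrm E\Big(\sum_iD_i\Big)^4\le C\,\mathrm E\Big(\sum_i\mathrm E[D_i^2\mid\mathcal F_{i-1}]\Big)^2+C\sum_i\mathrm ED_i^4.$$

By (4.5), the Doob differences of $u^\top Gv$ satisfy $|D_i|\le2$ and $\mathrm E_i|D_i|^3\le CN^{-3}$. Thus $u^\top(G-\bar G)v=O_4(N^{-1/2})$, where $\bar G=\mathrm EG$. By (4.5) the same holds for $u^\top(G_i-\bar G)v$.

It remains to compare $\bar G$ with $Q$. Operator convexity of the inverse gives $\bar G\ge\nu^{-1}I$. So $\bar e=(w_{\bar G}/N)^{1/2}z$ satisfies $|\bar e|^2\le\nu$, and uniformly in $z$,

$$|w_{G_1}-w_{\bar G}|\le|\bar e^\top(G_1-\bar G)\bar e|=O_4(N^{-1/2}).$$

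By Hölder's inequality, $\|S(G_1)-S(\bar G)\|\le C\|w_{G_1}-w_{\bar G}\|_2$. Taking expectations in (4.4) and using $\|\mathrm EG_1-\bar G\|\le C/N$, we get

$$I=\bar G+\mathrm E[S(G_1)G_1]=(I+S(\bar G))\bar G+O(N^{-1/2})$$

in operator norm. Now apply (4.1) with $H=\bar G$.

(ii) The Efron–Stein inequality bounds the variance by $\sum_j\mathrm E(\Psi-\Psi_j)^2$. Here $j$ runs over the at most $2N$ observations involved, and $\Psi_j$ is computed with observation $j$ deleted from both resolvents. Expand $\Psi$ to first order at the deleted configuration. The gradient there does not depend on observation $j$. By (4.5), the linear term and the quadratic remainder are both $O_2(1/N)$. ∎

Put $\delta(z)=e^\top\Delta e$. Part (i), identity (4.3), and Fubini's theorem give

$$\|\delta\|_4+\|w_G-w\|_4+\|w_{G_i}-w\|_4=O_4(N^{-1/2}). \tag{4.6}$$

Next let $F=\mathrm{tr}(AP^\top\Delta P)$ with $\|A\|\le C$. Let $F_i$ be the same quantity with $G_i$ in place of $G$. Define

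$$D_i=\mathrm E[F\mid z_1,\dots,z_i]-\mathrm E[F\mid z_1,\dots,z_{i-1}],\qquad\tau_i=\mathrm E_i[D_i(F-F_i)],$$

$$\chi_i=|P^\top G_iz_i|^2,\qquad\chi_i'=|P^\top G_i'z_i|^2.$$

Note that $\mathrm E_iD_i=0$ and $\mathrm E_i[\chi_i^3+\chi_i'^3]\le C$.

**Lemma 4.2.**

**(i)** *We have $|F-F_i|\le C\chi_i/N$ and $|D_i|\le C(1+\mathrm E'\chi_i')/N$.*

**(ii)** *We have $\mathrm E\tau_i=\mathrm ED_i^2$ and $\tau_i-\mathrm E\tau_i=O_2(N^{-5/2})$.*

**(iii)** *For unit vectors $u_j,v_j$, we have $\big|\mathrm E\prod_{j=1}^3u_j^\top(G-\mathrm EG)v_j\big|\le CN^{-2}$.*

*Proof.* Let $\varphi_H(z)=w_H(z)\,z^\top HPAP^\top Hz$. By (4.4),

$$F-F_i=-\frac1N\varphi_{G_i}(z_i),\qquad D_i=-\frac1N\,\mathrm E'(1-\mathrm E_i)\varphi_{G_i'}(z_i).$$

This gives (i). Since $\mathrm E[D_iF_i]=0$, we have $\mathrm E\tau_i=\mathrm E[D_iF]=\mathrm ED_i^2$. Furthermore,

$$N^2\tau_i=\mathrm E'\,\mathrm{Cov}_z(\varphi_{G_i},\varphi_{G_i'}).$$

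This covariance involves four linear forms in $z$, each bounded in $L^6$. By Hölder's inequality and (4.6), replacing both weights by $w$ changes it by $O_2(N^{-1/2})$. What remains is $\Psi(G_iP,G_i'P)$, where

$$\Psi(V,V')=\mathrm{Cov}_z(\zeta^\top VAV^\top\zeta,\ \zeta^\top V'AV'^\top\zeta).$$

This function comes from a bounded four-linear form. So Lemma 4.1(ii) applies and proves (ii).

For (iii), write $F^\circ=F-\mathrm EF=\sum_iD_i$ and $F_i^\circ=F_i-\mathrm EF$. Then

$$\mathrm E(F^\circ)^3=\sum_i\mathrm E\big[D_i\big((F^\circ)^2-(F_i^\circ)^2\big)\big]=\sum_i\Big(2\,\mathrm E[\tau_iF_i^\circ]+\mathrm E[D_i(F-F_i)^2]\Big).$$

We have $\mathrm E\tau_i=O(N^{-2})$, $\mathrm EF_i^\circ=O(N^{-1})$, and $F_i^\circ=O_2(N^{-1/2})$. Together with (i) and (ii), this shows that each summand is $O(N^{-3})$. Choose $P$ so that its range contains the six given vectors, and polarize in $A$. ∎

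### 4.3 Normal approximation for functions of the resolvent

**Proposition 4.3.** *Let $\Theta$ be a $C^2$ function on symmetric $n\times n$ matrices, with $\Theta(0)=0$ and with first and second derivatives bounded by $C$. Put $\xi=P^\top\Delta P$ and $F=D\Theta(0)\xi$. If $s^2:=N\,\mathrm{Var}F\ge c$, then $W=\sqrt N(\Theta(\xi)-\mathrm EF)/s$ satisfies*

$$\kappa:=\sup_t|\mathbb P(W\le t)-\Phi(t)|\le CN^{-1/2}.$$

*Proof.* **Step 1: increments.** Define $\xi_i,W_i$ with $G_i$ in place of $G$. Put

$$\eta_i=W-W_i,\qquad d_i=\sqrt ND_i/s,\qquad t_i=\mathrm Ed_i^2.$$

Then $\sum_it_i=1$ and $t_i\le C/N$. Also $\mathrm E|W_i|\le C$, and Taylor's formula gives $W=\sum_id_i+O_1(N^{-1/2})$. For some constant $C_1\ge1$,

$$|\eta_i|\le C_1\chi_i/\sqrt N,\qquad\mathrm E_i|\eta_i|^3+\mathrm E_i|d_i|^3\le CN^{-3/2}. \tag{4.7}$$

Taylor's formula also gives

$$\big|\eta_i-\sqrt N(F-F_i)/s\big|\le CN^{-1/2}\chi_i\big(\|\xi_i\|+\chi_i/N\big).$$

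With Lemmas 4.1(i) and 4.2, this yields

$$\mathrm E_i[d_i\eta_i]=t_i+O_1(N^{-3/2}). \tag{4.8}$$

By (4.7), given all observations except $z_i$, we have $|\eta_i|\le CN^{-1/2}$ with probability at least $1/2$. So the probability that $W_i$ lies in an interval $\mathcal I$ is at most twice the probability that $W$ lies within $CN^{-1/2}$ of $\mathcal I$. Hence

$$\mathbb P(W_i\in\mathcal I)\le C\big(|\mathcal I|+N^{-1/2}+\kappa\big). \tag{4.9}$$

**Step 2: Stein's equation.** Fix $t$, and let $2C_1N^{-1/2}\le\alpha\le1$. Let $g$ equal $1$ on $(-\infty,t]$ and $0$ on $[t+\alpha,\infty)$, and be linear in between. The equation

$$f'(v)-vf(v)=g(v)-\int g\,d\Phi$$

has a solution with $|f|\le2$ and $|f'|\le2$ [CGS, Lemma 2.4]. The equation itself then shows that

$$|f'(v+h)-f'(v)|\le2|h|(1+|v|)+|g(v+h)-g(v)|.$$

Since $\mathrm E[d_if(W_i)]=0$,

$$\mathrm E[f'(W)-Wf(W)]=\sum_i\mathrm E\Big[t_if'(W_i+\eta_i)-d_i\eta_i\int_0^1f'(W_i+\theta\eta_i)\,d\theta\Big]+O(N^{-1/2}).$$

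Replace each value of $f'$ on the right by $f'(W_i)$. The resulting sum is $O(N^{-1/2})$ by (4.8). Bounding the cost of the replacement with (4.7), we obtain

$$\Big|\mathrm Eg(W)-\int g\,d\Phi\Big|\le CN^{-1/2}+C\sum_i\mathrm EZ_i, \tag{4.10}$$

where

$$Z_i=\big(|d_i\eta_i|+N^{-1}\big)\sup_{0\le\theta\le1}|g(W_i+\theta\eta_i)-g(W_i)|.$$

**Step 3: the bound $\mathrm EZ_i\le CN^{-3/2}\,\Xi$, where $\Xi=1+\kappa/\alpha$.** Let $\varrho$ be the distance from $W_i$ to $[t,t+\alpha]$. It does not depend on $z_i$. By (4.9), $\mathbb P(\varrho\le2\rho)\le C\rho\,\Xi$ for every $\rho\ge\alpha$.

On $\{\varrho\le\alpha\}$, bound the supremum in $Z_i$ by $|\eta_i|/\alpha$. On $\{\varrho>1\}$, bound it by $\mathbf 1\{|\eta_i|>1\}\le|\eta_i|$. By (4.7), these two events contribute at most $CN^{-3/2}\Xi$.

The remaining range is covered by the shells $\{\rho<\varrho\le2\rho\}$ with $\rho=2^j\alpha\le1$, $j\ge0$. Put $r=\rho\sqrt N/(2C_1)\ge1$. On such a shell $Z_i$ vanishes unless $\chi_i>2r$. Considering the larger of $\chi_i$ and $\chi_i'$ shows that

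$$(1+\chi_i')\chi_i\,\mathbf 1\{\chi_i>2r\}\le8(\chi_i-r)_+^2+8(\chi_i'-r)_+^2.$$

By Lemma 4.2(i) and (4.7), on this shell we therefore have

$$\mathrm E_iZ_i\le\frac CN\big(\psi_r(G_i)+\mathrm E'\psi_r(G_i')\big),\qquad\psi_r(H)=\mathrm E_z\big(|P^\top Hz|^2-r\big)_+^2.$$

The gradient of $v\mapsto(|v|^2-r)_+^2$ has norm at most $4|v|^3$, and is $12R^2$-Lipschitz on the ball of radius $R$. So Lemma 4.1(ii) gives $\mathrm{Var}\,\psi_r(G_i)\le C/N$, uniformly in $r$. The matrix $G_i'$ has the same law as $G_i$. By the Cauchy–Schwarz inequality, the shell contributes at most

$$\frac CN\Big(\rho\,\Xi\;\mathrm E(\chi_i-r)_+^2+(\rho\,\Xi)^{1/2}N^{-1/2}\Big).$$

Over the dyadic shells, $\sum\rho^{1/2}\le C$ and $\sum r(\chi_i-r)_+^2\le2\chi_i^3$. Since $\rho=2C_1r/\sqrt N$, the total is at most $CN^{-3/2}\Xi$.

**Step 4: conclusion.** The bound (4.10), applied at $t$ and at $t-\alpha$, now gives

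$$\kappa\le\alpha+C_2N^{-1/2}(1+\kappa/\alpha),$$

where $C_2\ge C_1$ does not depend on $\alpha$. Choose $\alpha=2C_2N^{-1/2}$ and solve for $\kappa$. ∎

### 4.4 The mean and the covariance of the resolvent

For functions $f,g$ and vectors $u,v,u_1,v_1$, define

$$\vartheta(f,g)=\mathrm E_{z,z'}[f(z)\,k(z,z')^3\,g(z')],$$

$$\mathcal C(u,v;u_1,v_1)=\mathrm{Cov}_z\big(L(\hat u\hat v),L(\hat u_1\hat v_1)\big)+\langle\hat u\hat u_1,(L-1)(\hat v\hat v_1)\rangle+\langle\hat u\hat v_1,(L-1)(\hat u_1\hat v)\rangle.$$

**Proposition 4.4.** *Uniformly over vectors of norm at most $C$,*

$$N\,\mathrm{Cov}(u^\top Gv,\ u_1^\top Gv_1)=\mathcal C(u,v;u_1,v_1)+O(N^{-1/2}), \tag{4.11}$$

$$\sqrt N\,\mathrm E[u^\top\Delta v]=\vartheta(\hat u,\hat v)+O(N^{-1/2}). \tag{4.12}$$

*Proof.* **Step 1: an equation for $\Delta$.** Let

$$\mathsf M=-\frac1N\sum_i(1-\mathrm E_i)\big[w_{G_i}(z_i)(u^\top Qz_i)(z_i^\top G_iv)\big],$$

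$$\mathsf R(H)=\mathrm E_z\big[(w-w_H)(u^\top Qz)(z^\top Hv)\big].$$

Multiply the second identity in (4.4) by $u^\top Q$ on the left and by $v$ on the right. Using $QS(Q)=I-Q$, we obtain the exact relation

$$u^\top\Delta v=\mathsf M+\frac1N\sum_i\mathsf R(G_i)-\frac1N\sum_iu^\top(I-Q)(G_i-G)v.$$

The last term is $O_2(1/N)$ by (4.5).

The matrix $G_i-G$ has rank at most one and norm at most one. Since $|w_G-w_{G_i}|\le z^\top(G_i-G)z/N$, it follows that $\|w_G-w_{G_i}\|_3\le C/N$. By (4.5) and (4.6),

$$|\mathsf R(G_i)-\mathsf R(G)|\le C/N+C\|w-w_G\|_4\,|(G_i-G)v|=O_2(1/N).$$

Applying (4.3) twice gives $w-w_G=w\delta-w_G\delta^2$. The second term contributes at most $C\|\delta\|_4^2=O_2(1/N)$ to $\mathsf R(G)$. We conclude that

$$u^\top\Delta v=\mathsf M+\langle\hat u\hat v,\delta\rangle+\mathsf Y+O_2(1/N),\qquad\mathsf Y=\mathrm E_z[\hat u\;\delta\;\zeta^\top\Delta v]. \tag{4.13}$$

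**Step 2: an equation for the covariance.** Let $F=u_1^\top Gv_1$. Introduce the deterministic functions of $z$

$$c_{uv}=N\,\mathrm{Cov}(e^\top Gu,\ e^\top Gv),\qquad h_{uv}=N\,\mathrm{Cov}(e^\top Ge,\ u^\top Gv).$$

They are symmetric and bilinear in $(u,v)$. By Lemma 4.1(i) they are bounded by $C|u||v|$. We take the covariance of each term of (4.13) with $F$.

First consider $\mathsf Y$. Fix $z$, write $\mathsf B=\zeta^\top\Delta v$, and let a circle denote centering. Then

$$\mathrm{Cov}(\delta\mathsf B,F)=\mathrm E[\delta^\circ\mathsf B^\circ F^\circ]+\mathrm E[\delta]\,\mathrm{Cov}(\mathsf B,F)+\mathrm E[\mathsf B]\,\mathrm{Cov}(\delta,F).$$

The first term is $O(N^{-3/2})$ by Lemma 4.2(iii), because $\zeta=\sqrt Ne$. By Lemma 4.1(i), $\mathrm E\delta=O(N^{-1/2})$ and $\mathrm{Cov}(\delta,F)=O(N^{-1})$. The factors $\mathrm{Cov}(\mathsf B,F)$ and $\mathrm E\mathsf B$ are linear forms in $\zeta$, with coefficient vectors of norm $O(N^{-1})$ and $O(N^{-1/2})$ respectively. Integrating against $\hat u$ gives $\mathrm{Cov}(\mathsf Y,F)=O(N^{-3/2})$.

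Next consider $\mathsf M$. Its $i$-th summand is orthogonal to $u_1^\top G_iv_1$. So (4.4) and exchangeability give

$$N\,\mathrm{Cov}(\mathsf M,F)=\mathrm E\,\mathrm{Cov}_z\Big(w_{G_1}(u^\top Qz)(v^\top G_1z),\ w_{G_1}(u_1^\top G_1z)(v_1^\top G_1z)\Big).$$

At a cost of $O(N^{-1/2})$ we may replace $w_{G_1}$ by $w$, then $G_1$ by $G$, and then $G$ by $Q+(G-\mathrm EG)$. These replacements use (4.6), (4.5), and Lemma 4.1(i), respectively. With $\gamma_v=v^\top(G-\mathrm EG)\zeta$, the expression becomes

$$\mathrm E\,\mathrm{Cov}_z\big(\hat u(\hat v+\gamma_v),\ (\hat u_1+\gamma_{u_1})(\hat v_1+\gamma_{v_1})\big).$$

For fixed $z$, each $\gamma$ is centered and $\mathrm E[\gamma_u\gamma_v]=c_{uv}$. A product of three $\gamma$'s has mean $O(N^{-1/2})$, by Lemma 4.2(iii). In the product of the two $z$-means, $\mathrm E_z[\hat u\gamma_v]$ is $O_2(N^{-1/2})$ by Lemma 4.1(i), and the other $z$-mean is bounded. Expanding and collecting all terms of (4.13), we find

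$$\begin{aligned}N\,\mathrm{Cov}(u^\top Gv,u_1^\top Gv_1)={}&\mathrm{Cov}_z(\hat u\hat v,\ \hat u_1\hat v_1+c_{u_1v_1})+\langle\hat u\hat u_1,c_{vv_1}\rangle\\&+\langle\hat u\hat v_1,c_{vu_1}\rangle+\langle\hat u\hat v,h_{u_1v_1}\rangle+O(N^{-1/2}).\end{aligned} \tag{4.14}$$

**Step 3: solving for $c$ and $h$.** Since $|e'|\le C$, we may substitute $e'$ for any of the vectors in (4.14). Its associated function is $k'=k(z',\cdot)$, and $\langle k'^2,f\rangle=Tf(z')$. Call a function of $z'$ *negligible* if its $L^6$ norm is $O(N^{-1/2})$. Write $\approx$ for equality up to a negligible function. The operator $L$ preserves negligibility.

We use the following averaging principle. Suppose that $g_u(z)$ is linear in $u$ and that $|g_u(z)|\le C|u|$ for all $z$. By (A1) applied to $z'$, the function $g_{e'}(z)$ has $L^6(z,z')$ norm $O(N^{-1/2})$. By the Cauchy–Schwarz inequality,

$$\langle f_{z'},g_{e'}\rangle\approx0\qquad\text{whenever}\quad\sup_{z'}\|f_{z'}\|_2\le C. \tag{4.15}$$

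For a fixed bounded $v$, this applies when $g_u$ is any of

$$c_{uv},\qquad h_{uv},\qquad T(\hat u\hat v),\qquad\mathrm E_z[\hat u\hat v],\qquad z\mapsto\langle k(z,\cdot)^3,\hat u\rangle.$$

For the third and fifth, the required bound follows from Hölder's inequality and $\|k(z,\cdot)\|_6\le C$.

Apply (4.14) to the quadruple $(e',u,e',v)$. It reads

$$c_{uv}(z')\approx\mathrm{Cov}_z(k'\hat u,\ k'\hat v+c_{e'v})+\langle k'^2,c_{uv}\rangle+\langle k'\hat v,c_{ue'}\rangle+\langle k'\hat u,h_{e'v}\rangle.$$

By (4.15), $c_{uv}\approx T(\hat u\hat v)+Tc_{uv}$. Therefore

$$c_{uv}\approx(L-1)(\hat u\hat v). \tag{4.16}$$

Now apply (4.14) to $(e',e',u,v)$. It reads

$$h_{uv}(z')\approx\mathrm{Cov}_z(k'^2,\ \hat u\hat v+c_{uv})+\langle k'\hat u,c_{e'v}\rangle+\langle k'\hat v,c_{e'u}\rangle+\langle k'^2,h_{uv}\rangle.$$

Put $f_{uv}=L(\hat u\hat v)-\mathrm E_zL(\hat u\hat v)$. By (4.15) and (4.16), $h_{uv}\approx Tf_{uv}+Th_{uv}$. Therefore

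$$h_{uv}\approx(L-1)f_{uv}. \tag{4.17}$$

Insert (4.16) and (4.17) in (4.14). Up to $O(N^{-1/2})$, the first and fourth terms add up to $\langle\hat u\hat v,Lf_{u_1v_1}\rangle$. Since $L$ is self-adjoint, this is the first term of $\mathcal C$. This proves (4.11).

**Step 4: the mean.** Let $\bar\delta=\mathrm E\delta$, a function of $z$ bounded by $CN^{-1/2}$. The product of the means of $\delta$ and $\zeta^\top\Delta v$ contributes $O(1/N)$ to $\mathrm E\mathsf Y$. Their covariance is given by (4.11). Hence

$$\mathrm E\mathsf Y=N^{-1/2}\,\mathrm E_{z'}\big[\hat u(z')\,\mathcal C(e',e';e',v)\big]+O(1/N).$$

Here

$$\mathcal C(e',e';e',v)=\langle k'^2,L^2(k'\hat v)\rangle-\mathrm E_zL(k'^2)\;\mathrm E_zL(k'\hat v)+2\langle k'^2,(L-1)(k'\hat v)\rangle.$$

Write $L=1+LT$ and $L^2=1+(L+1)LT$. By (4.15) and self-adjointness, every term containing $T(k'\hat v)$ or $\mathrm E_z[k'\hat v]$ is negligible. Thus $\mathcal C(e',e';e',v)\approx\langle k'^3,\hat v\rangle$. Taking expectations in (4.13) now gives

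$$\mathrm E[u^\top\Delta v]=\langle\hat u\hat v,\bar\delta\rangle+N^{-1/2}\vartheta(\hat u,\hat v)+O(1/N). \tag{4.18}$$

Take $u=v=e'$. Then $(1-T)\bar\delta(z')=N^{-1/2}\vartheta(k',k')+O(1/N)$. The last case of (4.15) shows that $\vartheta(k',k')\approx0$. Consequently $\|\bar\delta\|_6\le C/N$, and (4.18) reduces to (4.12). ∎

### 4.5 Proof of Theorem 2.2

**Step 1: the mean weight is bounded below.** Let $\omega=\mathrm E_zw$. For $f\in L^6$, let $\bar f=\mathrm E_z[wf]/\omega$. Since $w\le1$, Hölder's inequality gives $|\bar f|\le\omega^{-1/6}\|f\|_6$, and then

$$\|\sqrt w\,(f-\bar f)\|_4\le2\omega^{1/12}\|f\|_6.$$

We have $\|R_*\|\le1/\lambda$. Comparing the value of (2.4) with its value at $(0,0)$ gives $\lambda\|B_*\|_F^2\le\mathrm E|y|^2$. Each coordinate of $a$ and $b$ is thus of the form $\sqrt w(f-\bar f)$ with $\|f\|_6\le C$. By Lemma 2.1(ii),

$$\sigma^2(U)\le C\,\big\||a|\big\|_4^2\,\big\||b|\big\|_4^2\le C\omega^{1/3}.$$

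The hypothesis $\sigma(U)\ge\sigma_0$ therefore implies $\omega\ge c$.

**Step 2: the estimator as a function of $G$.** Encode $(B,\beta)$ by the $d\times q$ matrix $V$ with row blocks $-\sqrt\lambda B$, $-\beta^\top$, and $I_q$. Then $V^\top z=y-\beta-B^\top x$. Let $J$ consist of the last $q+1$ columns of $I_d$. For $H>0$, put

$$\mathcal J_H(V)=\mathrm{tr}(V^\top H^{-1}V)-\|J^\top V\|_F^2.$$

For $H=G$ this is the objective minimized by $(\widehat B_\lambda,\widehat\beta)$. For $H=Q$ it is the objective in (2.4). Call the respective minimizers $\widehat V$ and $V_*$.

Let $\Gamma=J^\top HJ$ and $\Omega=\Gamma^{-1}-I$. Index the blocks of $\Omega$ by $0$ and $y$. For a fixed lower block $V_0=J^\top V$, the minimum of $\mathcal J_H$ is attained at $V=HJ\Gamma^{-1}V_0$ and equals $\mathrm{tr}(V_0^\top\Omega V_0)$. If $\Omega_{00}>0$, minimizing over $\beta$ gives

$$V(H)=HJ\Lambda(\Gamma),\qquad\Lambda(\Gamma)=\Gamma^{-1}\begin{pmatrix}-\Omega_{0y}/\Omega_{00}\\ I_q\end{pmatrix}. \tag{4.19}$$

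At $H=Q$ we have $\Gamma\ge\nu^{-1}I$ and

$$\Omega_{00}=\min_u\Big\{\mathrm E_z\big[w(1-u^\top x/\sqrt\lambda)^2\big]+|u|^2\Big\}\ge\frac\omega\nu.$$

The inequality follows from $\sqrt\omega\le\|\sqrt w(1-u^\top x/\sqrt\lambda)\|_2+K_0|u|$. So $\Lambda$, $\beta$, and $\min\mathcal J_H$ are functions of $\Gamma$ with two bounded derivatives on a ball of constant radius around $J^\top QJ$.

Choose $P$ so that its range is spanned by the columns of $J$ and those of $U$, padded with zeros. Then $n\le2q+1$. By (4.19), $\mathrm{tr}(U^\top(B(H)-B_*))$ is a function of $P^\top(H-Q)P$, with two bounded derivatives on a ball of constant radius around $0$. Multiplying it by a smooth cutoff gives a function $\Theta$ as in Proposition 4.3 such that

$$\mathrm{tr}\big(U^\top(\widehat B_\lambda-B_*)\big)=\Theta(P^\top\Delta P)\qquad\text{on }\{\|P^\top\Delta P\|\le c\}.$$

By Lemma 4.1(i), this event fails with probability at most $CN^{-2}$.

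**Step 3: the linear part.** Perturb $H^{-1}$ at $Q^{-1}$ in the direction $\mathsf z\mathsf z^\top$, for an arbitrary vector $\mathsf z=(\mathsf x/\sqrt\lambda,\mathsf z_0,\mathsf y)$. Differentiating the normal equations and eliminating the intercept gives

$$dB=R_*(\mathsf x-\mathsf z_0m)\,\mathsf z^\top V_*.$$

Define the $d\times q$ matrix $U_*$ by $U_*^\top\mathsf z=U^\top R_*(\mathsf x-\mathsf z_0m)$. The matrices $\mathsf z\mathsf z^\top$ span the symmetric matrices, so

$$\mathrm{tr}(U^\top dB)=\mathrm{tr}\big(U_*^\top\,d(H^{-1})\,V_*\big)=-\mathrm{tr}\big(U_*^\top Q^{-1}\,dH\,Q^{-1}V_*\big).$$

Let $u_l$ and $v_l$ be the columns of $Q^{-1}U_*$ and $Q^{-1}V_*$. They have norm at most $C$, and $\hat u_l=a_l$, $\hat v_l=b_l$. The linear part of $\Theta(P^\top\Delta P)$ is

$$F=-\sum_{l=1}^qu_l^\top\Delta v_l.$$

By (4.12), $\sqrt N\,\mathrm EF=\mu(U)+O(N^{-1/2})$. By (4.11), up to $O(N^{-1/2})$ the quantity $N\,\mathrm{Var}F$ equals

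$$\mathrm{Var}_z\big(L(a^\top b)\big)+\mathrm E_{z,z'}\Big[\ell(z,z')\Big((a(z)^\top b(z'))^2+\big(a(z)^\top b(z')\big)\big(a(z')^\top b(z)\big)\Big)\Big].$$

This is $\sigma^2(U)$, because $\ell$ is symmetric. So Proposition 4.3 applies. Changing the mean and variance of the approximating normal law by $O(N^{-1/2})$ changes its distribution function by $O(N^{-1/2})$, since $\sigma(U)\ge\sigma_0$. ∎

### 4.6 Proof of Proposition 2.3

Let $f=a^\top b$ and $c_1=\mathrm E_zLf$, so that $|c_1|\le C$. Since $1-T$ has norm at most $2$,

$$2\sigma(U)\ge2\|Lf-c_1\|_2\ge\|f-c_1+c_1T1\|_2.$$

We show that $w$ and $T1$ are nearly functions of $x$ alone. Let $z^\circ$ be $z$ with $y$ replaced by $0$, and let $w^\circ=w(z^\circ)$. For symmetric $A$ with $\|A\|\le1$, the difference $z^\top Az-z^{\circ\top}Az^\circ$ is a sum of $q$ products of two linear forms. Its $L^3$ norm is therefore at most $C$. Using

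$$|w-w^\circ|=ww^\circ\,|z^\top Qz-z^{\circ\top}Qz^\circ|/N$$

and (4.2), we see that $w-w^\circ$ and $T1(z)-T1(z^\circ)$ have $L^3$ norm at most $C/N$. As $|w-w^\circ|\le1$, also $\|w-w^\circ\|_6\le CN^{-1/2}$.

The hypothesis $\mathrm E|x|^2\le KN$ gives $\mathrm E_z[1/w]+\mathrm E_z[1/w^\circ]\le C$. In particular $\omega\ge c$ and $|m|\le C$. So $g=U^\top R_*(x-m)$ is bounded in $L^6$.

Up to an error of order $N^{-1/2}$ in $L^2$, the function $f-c_1+c_1T1$ equals $w^\circ g^\top y$ plus a function of $x$. Conditioning on $x$ gives

$$2\sigma(U)\ge\sqrt{c_0}\,\big\|w^\circ|g|\big\|_2-CN^{-1/2}.$$

By Hölder's inequality,

$$\mathrm E|g|^2\le\big(\mathrm E[w^{\circ2}|g|^2]\big)^{1/4}\big(\mathrm E[1/w^\circ]\big)^{1/2}\big(\mathrm E|g|^6\big)^{1/4}\le C\big\|w^\circ|g|\big\|_2^{1/2}.$$

Finally, $\Sigma_*\le\Sigma_x\le K^2I$ and $U=(\lambda I+\Sigma_*)R_*U$. Hence

$$c_0\le\|\Sigma_x^{1/2}U\|_F^2\le C\|\Sigma_x^{1/2}R_*U\|_F^2\le C\,\mathrm E|g|^2.$$

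The last three displays prove the claim. ∎

### 4.7 Proof of Theorem 3.1

Since $p\le KN$, Jensen's inequality gives $\omega\ge c$. So Step 2 of Section 4.5 applies. Let $\mathcal G=\{\|J^\top\Delta J\|\le c\}$; then $\mathbb P(\mathcal G^c)\le CN^{-2}$.

We first dispose of $\mathcal G^c$. We have $\lambda\|\widehat B_\lambda\|_F^2\le\min\mathcal J_G\le N^{-1}\sum_i|y_i|^2$, and the right side is bounded in $L^3$. The sample mean $\bar x$ has $|\bar x|^2$ bounded in $L^3$, by the Marcinkiewicz–Zygmund inequality applied to each centered coordinate. As $\widehat\beta=\bar y-\widehat B_\lambda^\top\bar x$, both errors are bounded in $L^{3/2}$. So $\mathcal G^c$ contributes $O(N^{-2/3})$ to $\mathrm E|r_1|+\mathrm E|r_2|$.

We claim that on $\mathcal G$, for any deterministic $0\le A\le CI$,

$$\mathrm{tr}(\widehat V^\top A\widehat V)=\mathrm{tr}(V_*^\top AV_*)+\frac1N\,\mathrm E_z\big[\zeta^\top QAQ\zeta\;L(|b|^2)\big]+O_1(N^{-1/2}). \tag{4.20}$$

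By (4.19), on $\mathcal G$ we have $\widehat V=V_*+\Delta Q^{-1}V_*+O(\|J^\top\Delta J\|)$. The cross terms and the remainder are controlled by Lemma 4.1(i). It remains to evaluate $v^\top\Delta A\Delta v$ for each column $v$ of $Q^{-1}V_*$. Its variance is $O(1/N)$ by Lemma 4.1(ii).

To find its mean, write $A=\sum_ju_ju_j^\top$, so that $\sum_j|u_j|^2\le CN$. We have $|A^{1/2}\mathrm E\Delta v|^2\le C/N$. By homogeneity, (4.11) gives

$$\mathrm E[v^\top\Delta A\Delta v]=\frac1N\sum_j\mathcal C(u_j,v;u_j,v)+O(N^{-1/2}).$$

Put $f_j=\hat u_j\hat v$. Using $L=1+LT$, we get

$$\big|\mathcal C(u_j,v;u_j,v)-\langle\hat u_j^2,L(\hat v^2)\rangle\big|\le C\big(\|f_j\|_2\|Tf_j\|_2+(\mathrm E_zf_j)^2\big).$$

Both $Tf_j(z)$ and $\mathrm E_zf_j$ are bounded linear forms evaluated at $u_j$, and $\|A\|\le C$. Hence $\sum_j\big(\|Tf_j\|_2^2+(\mathrm E_zf_j)^2\big)\le C$, while $\sum_j\|f_j\|_2^2\le CN$. The right sides therefore add up to $O(\sqrt N)$. Since $\sum_j\hat u_j^2=\zeta^\top QAQ\zeta$, this proves (4.20).

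Taking $A=M_2$ in (4.20) gives the formula for $\mathcal E_{\rm test}$.

For the training error, the fitted residuals with intercept sum to zero, so

$$\mathcal E_{\rm train}=\min\mathcal J_G-\|\widehat V\|_F^2+q+2|\widehat\beta|^2.$$

On $\mathcal G$, the quantities $\min\mathcal J_G$ and $\widehat\beta$ are within $C\|J^\top\Delta J\|$ of $\mathrm E_z|b|^2+\lambda\|B_*\|_F^2$ and $\beta_*$. Applying (4.20) with $A=I$ gives

$$\mathcal E_{\rm train}=|\beta_*|^2+\mathrm E_z|b|^2-\frac1N\big\langle|Q\zeta|^2,L(|b|^2)\big\rangle+O_1(N^{-1/2}).$$

By (4.2), $|Q\zeta|^2/N=(1-T)1-w$. Since $\langle(1-T)1,L(|b|^2)\rangle=\mathrm E_z|b|^2$, the formula follows. ∎
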